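# Bounding the Suppliers' Average Risk in the Smart Grid: A Direct Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we give a short proof of the main theorem of Le Cadre and Bedo on distributed learning in the smart grid. That theorem bounds the average loss that Hannan consistent suppliers incur through their own forecasts by the value of a game plus a term depending on their disagreements. We work in the same model, with non-negative sharing weights and with the generators' productions and their forecasts in a finite set of extreme values $0<m\le M$. We show that a supplier can move its normalized interaction with the others by at most $M/m-1$. One comparison with a fixed strategy then gives a finite-horizon bound containing no disagreement term. This bound implies the original one whenever the denominators in the latter are positive, a tacit condition without which the original statement is false. Finally, we show that, for the loss in the original statement, $M/m-1$ is the best constant depending only on $m$ and $M$.

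**Keywords:** Distributed Learning ; Regret ; Proportional Allocation ; Smart Grid

## 1 Introduction

A supplier that buys renewable power must place its orders before the production is known. When scarce power is divided in proportion to weighted orders, its profit also depends on the forecasts of its competitors. Le Cadre and Bedo [9], continuing their work in [8], model this situation as a repeated game. They split a supplier's loss into an individual part, due to its own forecasts, and an interaction part. Their main result, Theorem 5 of [9], bounds the long-run average of the sum of the individual parts. Their guarantees for competing suppliers and for the grand coalition are derived from it.

The only earlier proof known to us is the one in [9], which has three stages. The suppliers' shares are first rewritten in terms of pairwise disagreements (Appendix A of [9]). The interaction part is then enclosed between two functions of the extreme disagreements, which gives a regret bound for the individual part (Lemma 4 and Appendix B). Lastly, the best constant forecasts are compared with the value of the game through the empirical distribution of the outcomes (Appendix C). The second stage is delicate, because it applies the extremes of the observed disagreements to forecasts that were never played.

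The general tools that we use are standard. Comparing a no-regret player with a fixed minimax strategy is the classical argument for zero-sum games; see Freund and Schapire [6] and Cesa-Bianchi and Lugosi [5, Chapter 7]. Adding up the players' regret inequalities is the method of Blum et al. [2] and Roughgarden [10]. Candogan et al. [3] measure the distance between two games through unilateral deviations, and our Lemma 1 is an estimate of this kind. For proportional allocation, Caragiannis and Voudouris [4] bound the welfare of equilibria, and Ben Mazziane et al. [1] study repeated play. None of these results is needed in the proof of the theorem.

This article addresses two questions:

- Can the theorem be proved without estimating the disagreements?
- What is the best constant in such a bound?

We keep the splitting of the loss from [9], as well as the remark, also used there, that a weighted mean of forecasts is at least the smallest possible production. Our contribution is to observe that the constant already present in the bound of [9] pays for the whole interaction part. The first two stages are thereby replaced by a one-variable range estimate, and the third by a single average.

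Section 2 recalls the model and the statement to be proved. Section 3 contains the proof, in Subsections 3.1 and 3.2, and its consequences for the total loss. Section 4 discusses the constant and the positivity condition.

Throughout, $i,j$ range over $1,\dots,n$ and $k$ over $1,\dots,K$.

## 2 The model

We describe the agents in Subsection 2.1, their losses in Subsection 2.2, and the bound of [9] in Subsection 2.3.

### 2.1 Description of the agents

There are $n\ge2$ suppliers $s_i$, each serving one microgrid, and $K\ge1$ generators. Microgrid $i$ generates $\nu_i^s\in\mathcal E_s$ and generator $k$ produces $\nu_k^g\in\mathcal E_g$, where $\mathcal E_s,\mathcal E_g\subset\mathbb R$ are finite. The vector of all these values is the outcome $\nu$.

At each time period, supplier $s_i$ chooses a forecast
$$\mathbf f_i=(f_{i0},f_{i1},\dots,f_{iK})\in\mathcal E\triangleq\mathcal E_s\times\mathcal E_g^K$$
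of $(\nu_i^s,\nu_1^g,\dots,\nu_K^g)$. We write $\mathbf f=(\mathbf f_1,\dots,\mathbf f_n)$, and $(\mathbf y,\mathbf f_{-i})$ for the profile in which $\mathbf f_i$ is replaced by $\mathbf y$. A *play* is any sequence $(\mathbf f(t),\nu(t))_{t\ge1}$.

The demand parameters $b_0,b_1,\theta_i$ and the penalties $\gamma_i,\tilde\gamma_i$ are positive. We set:
$$\delta\triangleq\sum_j\frac1{\gamma_j\tilde\gamma_j},\qquad \beta_i\triangleq1-\frac{n-1}{\delta\gamma_i\tilde\gamma_i},\qquad c_i\triangleq\frac{\beta_i}{\tilde\gamma_i}\frac{n-1}{\delta}=\gamma_i\beta_i(1-\beta_i),$$
so that $\sum_i\beta_i=1$. Let $m\triangleq\min\mathcal E_g$ and $M\triangleq\max\mathcal E_g$.

**Standing assumptions.** We assume that $\beta_i\ge0$ for all $i$, which is Inequality (13) of [9], and that $m>0$, as the formulas of [9] require.

We will use the abbreviations:
$$\kappa\triangleq\frac Mm-1,\qquad \Gamma\triangleq\sum_i\gamma_i\beta_i>0,\qquad G_T\triangleq\frac1T\sum_{t=1}^T\sum_k\nu_k^g(t)\ge Km,$$
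and the two decreasing functions of [9]:
$$\xi_1(x)\triangleq\max\Big\{1-\frac xm;\,1-\frac xM\Big\},\qquad \xi_2(x)\triangleq\min\Big\{1-\frac xm;\,1-\frac xM\Big\}.$$

### 2.2 Loss and regret of each supplier

The individual part of supplier $s_i$'s loss is:
$$l_i^{(1)}(\mathbf f_i,\nu)\triangleq\frac{b_1\theta_i}4(f_{i0}-\nu_i^s)^2+c_i\sum_k(f_{ik}-\nu_k^g).$$
The supplier learns with a loss of the form:
$$L_i(\mathbf f,\nu)\triangleq l_i^{(1)}(\mathbf f_i,\nu)+\gamma_i\beta_i\sum_k\nu_k^g\,h_{ik}(\mathbf f,\nu).\tag{1}$$
Three interaction terms $h_{ik}$ occur in [9]. With $C_k\triangleq\sum_j\beta_jf_{jk}$, they are:

$$\begin{aligned}
\text{(a)}\quad h_{ik}&=\frac{\nu_k^g}{m}-\frac1{\sum_j\beta_j\,\xi_1(f_{ik}-f_{jk})},\\[2pt]
\text{(b)}\quad h_{ik}&=\frac{\nu_k^g}{\beta_i\nu_k^g+\sum_{j\ne i}\beta_jf_{jk}}-\frac{f_{ik}}{C_k},\\[2pt]
\text{(c)}\quad h_{ik}&=\frac{\nu_k^g-f_{ik}}{C_k}.
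\end{aligned}$$

Case (a) gives the *loss upper bound* $l_i^{(1)}+l_i^{(2)}$ named in the hypothesis of Theorem 5 of [9]; here $l_i^{(2)}$ denotes the last term of Equation (1). Case (b) gives the loss $l_i$, which under power shortage is the profit lost by not forecasting exactly (see our Appendix A). Case (c) is the expression in Equation (22) of [9], with which the proof there works. We treat all three, so the result holds whichever one the hypothesis is taken to mean.

The external regret of $s_i$ is:
$$R_i(T)\triangleq\sum_{t=1}^TL_i(\mathbf f(t),\nu(t))-\min_{\mathbf y\in\mathcal E}\sum_{t=1}^TL_i\big((\mathbf y,\mathbf f_{-i}(t)),\nu(t)\big).$$
A strategy is *Hannan consistent* [5], [7] if $\limsup_{T\to\infty}R_i(T)/T\le0$ with probability 1, whatever the other agents do.

### 2.3 The bound of Le Cadre and Bedo

Let $\tilde l_g(\mathbf f,\nu)\triangleq\sum_il_i^{(1)}(\mathbf f_i,\nu)$. The value of the associated game is:
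$$\tilde V_g\triangleq\min_{d_1,\dots,d_n}\ \max_\nu\ \sum_i\mathbb E_{\mathbf y\sim d_i}\big[l_i^{(1)}(\mathbf y,\nu)\big],\tag{2}$$
where the $d_i$ are probability distributions on $\mathcal E$. The minimum exists by compactness. Allowing a randomized outcome, as in [9], does not change the maximum.

Let $\underline D_i$ and $\overline D_i$ be the smallest and the largest of the disagreements $f_{ik}(t)-f_{jk}(t)$ over $j\ne i$, $k$ and $t\le T$. Define:
$$\psi_i\triangleq\gamma_i\beta_i\Big(\frac1{\xi_2(\overline D_i)}-\frac1{\xi_1(\underline D_i)}+\frac Mm-\frac mM\Big).$$
Theorem 5 of [9] states that, if all the suppliers are Hannan consistent, then as $T\to+\infty$:
$$\frac1T\sum_{t=1}^T\tilde l_g(\mathbf f(t),\nu(t))\le\tilde V_g+G_T\sum_i\psi_i.\tag{3}$$
In the proof given in [9], this means that the upper limit of the left side minus the right side is non-positive. That proof also takes reciprocals in inequalities involving $\xi_2$, so it tacitly assumes:
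$$\xi_2(\overline D_i)>0\quad\text{for all } i \text{ and } T.\tag{4}$$
Condition (4) is automatic when $M<2m$. Proposition 6 shows that it cannot be omitted in general.

## 3 Distributed learning game

### 3.1 Range of the interaction term

**Lemma 1.** *Fix $i$, $k$, the outcome and the forecasts of the suppliers other than $s_i$. In each of the cases (a), (b), (c), as the forecast of $s_i$ varies, $h_{ik}$ stays in an interval of length at most $\kappa$.*

*Proof of Lemma 1.* Only the coordinate $x=f_{ik}\in[m,M]$ matters. In cases (a) and (b), $h_{ik}$ is a constant minus $1/S(x)$, where:
$$S(x)=\beta_i+\sum_{j\ne i}\beta_j\,w(x,f_{jk}),$$
with $w(x,z)=\xi_1(x-z)$ in case (a) and $w(x,z)=z/x$ in case (b). In both cases, $w(\cdot,z)$ decreases from $w(m,z)=z/m$ to $w(M,z)=z/M$. Setting $C=\beta_im+\sum_{j\ne i}\beta_jf_{jk}\ge m$, we get $C/M\le S(x)\le C/m$. Hence $1/S(x)$ lies in $[m/C,\,M/C]$, whose length is $(M-m)/C\le\kappa$.

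In case (c), $C_k\ge m$ and $\nu_k^g\in[m,M]$ give $(\nu_k^g-M)/m\le h_{ik}\le(\nu_k^g-m)/m$. □

### 3.2 Upper bound on the sum of the suppliers' individual losses

**Theorem 2.** *In each of the cases (a), (b), (c), for every play and every $T\ge1$:*
$$\frac1T\sum_{t=1}^T\tilde l_g(\mathbf f(t),\nu(t))\le\tilde V_g+\kappa\,\Gamma\,G_T+\frac1T\sum_iR_i(T).$$

*Proof of Theorem 2.* By Lemma 1, replacing $\mathbf f_i(t)$ by any $\mathbf y\in\mathcal E$ changes the last term of Equation (1) by at most $\kappa\gamma_i\beta_i\sum_k\nu_k^g(t)$. The definition of the regret therefore gives:
$$\sum_{t=1}^Tl_i^{(1)}(\mathbf f_i(t),\nu(t))\le\sum_{t=1}^Tl_i^{(1)}(\mathbf y,\nu(t))+\kappa\gamma_i\beta_i\,TG_T+R_i(T).$$
Let $(d_1,\dots,d_n)$ attain the minimum in Equation (2). Average the inequality over $\mathbf y\sim d_i$ and sum over $i$. By Equation (2), each time period contributes at most $\tilde V_g$ to the first term on the right. Dividing by $T$ ends the proof. □

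**Corollary 3 (Theorem 5 of [9]).** *Assume that all the suppliers are Hannan consistent for one of the losses (a), (b), (c), and that Condition (4) holds. Then, with probability 1:*
$$\limsup_{T\to\infty}\Big[\frac1T\sum_{t=1}^T\tilde l_g(\mathbf f(t),\nu(t))-\tilde V_g-G_T\sum_i\psi_i\Big]\le-\Big(1-\frac mM\Big)\Gamma Km\le0.$$
*In particular, if $m<M$, Inequality (3) holds with no error term for all sufficiently large $T$.*

*Proof of Corollary 3.* Since $0<\xi_2(\overline D_i)\le\xi_1(\overline D_i)\le\xi_1(\underline D_i)$, we have:
$$\sum_i\psi_i\ge\Gamma\Big(\frac Mm-\frac mM\Big)=\kappa\Gamma+\Big(1-\frac mM\Big)\Gamma.\tag{5}$$
It remains to apply Theorem 2, with $G_T\ge Km$ and $\limsup_T R_i(T)/T\le0$. □

This completes the proof of the main theorem of [9].

### 3.3 Total loss and collaborative learning

The two upper bounds on the total loss in [9] follow as well, with smaller constants.

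**Corollary 4.** *Let the regrets be computed with one of the losses (a), (b), (c). For every play and every $T\ge1$:*
$$\frac1T\sum_{t=1}^T\sum_il_i(\mathbf f(t),\nu(t))\le\tilde V_g+\kappa\Gamma G_T+\frac1T\sum_{t=1}^T\sum_il_i^{(2)}(\mathbf f(t),\nu(t))+\frac1T\sum_iR_i(T).$$
*If the suppliers form a grand coalition, i.e., $f_{ik}(t)=f_{jk}(t)$ for all $i,j,k,t$, the right side is at most $\tilde V_g+2\kappa\Gamma G_T+\frac1T\sum_iR_i(T)$.*

*Proof of Corollary 4.* For $x,z\in[m,M]$, we have $z/x=1-(x-z)/x\le\xi_1(x-z)$. Hence $C_k/f_{ik}\le\sum_j\beta_j\xi_1(f_{ik}-f_{jk})$. Moreover, the first denominator in (b) is at least $m$. So term (b) is at most term (a), i.e., $l_i\le l_i^{(1)}+l_i^{(2)}$, and Theorem 2 gives the first claim. In a grand coalition, term (a) equals $\nu_k^g/m-1\le\kappa$, which gives the second. □

For Hannan consistent suppliers, the first claim implies Corollary 7 of [9] under Condition (4), by Inequality (5). The second implies Proposition 9 of [9], since $2\kappa\le2\frac Mm-\frac mM-1$.

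## 4 Tightness of the bounds

The results of this section are not used above. The first shows that the coefficient $\kappa$ in Theorem 2 cannot be replaced by a smaller function of $m$ and $M$.

**Proposition 5.** *Consider loss (a) or (b). For all $0<m<M$ and $\kappa'<M/m-1$, there are a game with $\mathcal E_g=\{m,M\}$ and a play generated by Hannan consistent suppliers such that:*
$$\lim_{T\to\infty}\Big[\frac1T\sum_{t=1}^T\tilde l_g(\mathbf f(t),\nu(t))-\tilde V_g-\kappa'\Gamma G_T\Big]>0.$$

*Proof of Proposition 5.* See Appendix B.

The second shows that the need for Condition (4) comes from the form of Inequality (3) itself. Theorem 2 holds without that condition.

**Proposition 6.** *Consider loss (a) or (b). There are a game and a play generated by Hannan consistent suppliers such that, for every $T\ge2$, we have $\xi_2(\overline D_i)<0$ for all $i$ and the left side of Inequality (3) exceeds the right side by more than $3/10$.*

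*Proof of Proposition 6.* See Appendix B.

## 5 Conclusion

The main theorem of [9] follows from two facts: a supplier can move each of its interaction terms by at most $M/m-1$, and its regret controls its loss relative to a fixed minimax strategy. The resulting bound holds at every horizon. For the loss upper bound and for the lost profit, its constant is optimal as a function of $m$ and $M$.

The bound of Theorem 2 is the same whether or not the forecasts are aligned. In Corollary 4, apart from the regrets, alignment acts only through $l_i^{(2)}$. A natural next question is to find the exact worst-case total loss for fixed penalties, with and without a coalition.

## Appendix

### Appendix A: The lost profit

Let $B_i=\frac{b_0}{b_1}-\frac{\gamma_i}{b_1\theta_i}$. The utility of $s_i$, defined in Equation (15) of [9], is:
$$\pi_i=p_ia_i-c_i\sum_kf_{ik}-\gamma_i\max\Big\{a_i-\beta_i\sum_k\frac{f_{ik}}{C_k}\nu_k^g;\ 0\Big\},$$
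with price $p_i=\gamma_i+\frac{b_1\theta_i}2(B_i-f_{i0})$ and demand $a_i=\frac12(B_i+f_{i0})-\nu_i^s$. By power shortage we mean that the first argument of the maximum is non-negative for all forecasts and outcomes. Then:
$$\pi_i=\frac{b_1\theta_i}4\Big[(B_i-\nu_i^s)^2-(f_{i0}-\nu_i^s)^2\Big]-c_i\sum_kf_{ik}+\gamma_i\beta_i\sum_k\nu_k^g\frac{f_{ik}}{C_k}.$$
Subtracting this from its value at $\mathbf f_i=(\nu_i^s,\nu_1^g,\dots,\nu_K^g)$, with the other forecasts unchanged, gives Equation (1) in case (b).

### Appendix B: Proofs of Propositions 5 and 6

**Common setting.** Take $n=2$, $K=1$, $\mathcal E_g=\{m,M\}$ and a singleton $\mathcal E_s$, and write $\nu$ for $\nu_1^g$. Power shortage holds for large $b_0$, a parameter which does not appear in the losses.

Here $\tilde l_g=\sum_ic_i(f_{i1}-\nu)$. This is non-positive when both suppliers forecast $m$, and non-negative when $\nu=m$. Hence $\tilde V_g=0$.

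For $x,z\in\{m,M\}$ we have $\xi_1(x-z)=z/x$, so losses (a) and (b) have the same regrets. If the other supplier forecasts $z$, switching the forecast of $s_i$ from $m$ to $M$ changes either loss by:
$$\Delta_i(z,\nu)=c_i(M-m)\Big(1-\frac{\nu z}{(\beta_iM+(1-\beta_i)z)(\beta_im+(1-\beta_i)z)}\Big).\tag{6}$$

It suffices to exhibit deterministic plays with $\limsup_TR_i(T)/T\le0$. Indeed, a player with finitely many actions and bounded losses, which can compute the loss of every action after each period, has a Hannan consistent strategy [5, Chapter 4]. Each supplier can follow the prescribed play as long as the history agrees with it, and switch to such a strategy otherwise. The resulting strategies are Hannan consistent and generate the play.

**Proof of Proposition 5.** For $0<\varepsilon<1$, take $\gamma_1=1$, $\tilde\gamma_1=1/(1-\varepsilon)$, $\gamma_2=\varepsilon^2$ and $\tilde\gamma_2=\varepsilon^{-3}$. Then:
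$$\beta_1=\varepsilon,\quad\beta_2=1-\varepsilon,\quad c_1=\varepsilon(1-\varepsilon),\quad c_2=\varepsilon^3(1-\varepsilon),\quad\Gamma=\varepsilon(1+\varepsilon-\varepsilon^2).$$
Let $s_1$ always forecast $M$ and $s_2$ always forecast $m$. Let $\nu(t)=M$ with asymptotic frequency $\varepsilon$, so that $G_T\to\mu\triangleq\varepsilon M+(1-\varepsilon)m$.

For both suppliers, Equation (6) reduces to $c_i(M-m)(1-\nu(t)/\mu)$, whose time average tends to $0$. Both regrets are therefore $o(T)$. Furthermore:
$$\lim_{T\to\infty}\frac{\frac1T\sum_{t=1}^T\tilde l_g(\mathbf f(t),\nu(t))}{\Gamma G_T}=\frac{c_1(M-\mu)+c_2(m-\mu)}{\Gamma\mu}=\frac{(1-\varepsilon)(1-\varepsilon-\varepsilon^3)}{1+\varepsilon-\varepsilon^2}\cdot\frac{M-m}{\mu}.$$
As $\varepsilon\to0$, this tends to $\kappa$, so it exceeds $\kappa'$ for small $\varepsilon$. □

**Proof of Proposition 6.** Take $m=1$, $M=5/2$ and all penalties equal to $1$, so that $\beta_i=1/2$ and $c_i=1/4$. Let $\nu(t)=1$ for all $t$. Both suppliers always forecast $1$, except that $s_1$ forecasts $5/2$ at $t=1$ and $s_2$ forecasts $5/2$ at $t=2$.

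Since $\Delta_i(1,1)=9/56>0$, both suppliers play best responses from $t=3$ on, and their regrets are bounded above. For $T\ge2$, we have $\overline D_i=3/2$ and $\underline D_i=-3/2$. Hence $\xi_2(\overline D_i)=-1/2$, $\xi_1(\underline D_i)=5/2$ and:
$$\psi_i=\frac12\Big(-2-\frac25+\frac52-\frac25\Big)=-\frac3{20}.$$
The right side of Inequality (3) is $-3/10$, whereas its left side is $3/(4T)>0$. □
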